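\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\unif}{\mathcal{U}}
\newcommand{\normone}[1]{\lVert#1\rVert_1}

\title{Testing Fixed Structure Bayesian Networks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Canonne, Diakonikolas, Kane, and Stewart that identity
and closeness testing of balanced Bayesian networks, on a known graph with $n$
nodes and in-degree $d$, have sample complexity $\Theta(2^{d/2}\sqrt n/\eps^2)$.
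We give one short analysis for both problems, and a short proof of the lower
bound. For identity testing we recover the full theorem and remove one of its two
balancedness conditions. For closeness testing the theorem is false as stated:
some balanced networks of in-degree one require $\Omega(n^{7/12})$ samples at
constant $\eps$. Our analysis gives a corrected bound, which we complement with a
matching lower bound.
\end{abstract}

\section{Introduction}

\subsection{Background}

Deciding from samples whether two distributions on $\{0,1\}^n$ are equal or far
apart takes exponentially many samples in general. Canonne, Diakonikolas, Kane,
and Stewart~\cite{CDKS20} asked how much can be saved when both distributions are
Bayesian networks (Bayes nets) of small in-degree $d$. Their first main
theorem~\cite[Theorem~1]{CDKS20} treats a known graph. It states that
$O(2^{d/2}\sqrt n/\eps^2)$ samples suffice if one of the nets is \emph{balanced},
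both when one net is given explicitly (\emph{identity}) and when neither is
(\emph{closeness}). It also states that this many samples are necessary, even for
testing uniformity.

The proof there has three separate parts. The identity tester uses exact fourth
moments of binomial variables, and a preliminary comparison of how often each
parental configuration occurs in the two nets. The closeness tester uses
Poissonization, the ratio statistic of~\cite{CDVV14} with its conditional variance
analysis, and a Hellinger inequality for Bayes nets proved elsewhere. The lower
bound uses Poissonization and a Taylor expansion of a bound on mutual information.

\subsection{This Work: One Tester for Both Problems}

We replace the two testers by one. It transforms a vector of counts so that the
variances are under control, and takes the inner product of two independent
copies. The only facts about the binomial distribution that enter the mean and
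variance of this statistic are its first two moments and one derivative formula.
The lower bound comes down to $\cosh x\le e^{x^2/2}$. We use no Poissonization,
and no lemma from~\cite{CDKS20} or any other testing paper.

One part of the original statement cannot be proved, because it is false. Under
the stated balancedness conditions, closeness can be polynomially harder than
identity. We prove the original bound for closeness with an explicit correction
factor, and show that this factor is needed. The results of~\cite{CDKS20} on
unknown graphs are outside the scope of this paper.

\subsection{Related Work}

\paragraph{Testing Bayes Nets}
Daskalakis and Pan~\cite{DP17} test Bayes nets without balancedness, at a cost
at least linear in $n$. For product distributions ($d=0$), optimal identity testers
appear in~\cite{CDKS20,DP17,BGKV21} and optimal closeness testers
in~\cite{CDKS20,BGKV21}. Later work, such as~\cite{BCY22,CPSY26}, concerns unknown
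graphs. We know of no other proof of the upper bounds of~\cite[Theorem~1]{CDKS20}
for $d\ge1$, and of no earlier report of the error.

\paragraph{Borrowed Ideas}
Three ideas come from~\cite{CDKS20}: reading a predetermined number of
observations per parental configuration, treating large and small conditional
probabilities separately when bounding the distance, and the ``pointer'' instance
for the lower bound. Our closeness lower bound adapts their instance for product
distributions, in which heavy coordinates hide light ones as
in~\cite{CDVV14,DK16}. Generating dependent data from independent stacks is
classical for Markov chains~\cite{Bil61}. The inner product of two independent
estimates is used for mean testing in~\cite{CCK21,DKP23}; the latter paper, and
the analysis of unstructured closeness testing in~\cite{CS22}, are closest to ours
in spirit. Stabilizing a variance by a square root goes back to
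Bartlett~\cite{Bar36}. Comparing two distributions through their midpoint is
standard~\cite{Top00}, and our variance bound has the same shape as the one
in~\cite{ADK15}. The uniformity lower bound combines the $\chi^2$
method~\cite{IS03}, applied to other pointer instances in~\cite{BCY22}, with the
proof of Azuma's inequality~\cite{Azu67}.

\subsection{Basic Notation and Definitions}

Fix a directed acyclic graph on $[n]$ with maximum in-degree $d$, called the
\emph{structure}. A \emph{configuration} is a pair $k=(i,a)$, where $i$ is a node
and $a$ assigns a bit to each parent of $i$. There are at most
\[
  s:=2^d n
\]
configurations. Let $\Pi_k$ be the event that the parents of $i$ take the values
$a$. A Bayes net $P$ is given by a table $(p_k)$: the nodes are sampled in
topological order, and $X_i\sim\Bern(p_k)$ when $\Pi_k$ holds. We write
$p_{k,1}=p_k$ and $p_{k,0}=1-p_k$. Throughout, $P$ and $Q$ have the same known
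structure, and tables $p$ and $q$.

\begin{definition}[\cite{CDKS20}]
The net $P$ is \emph{$(c,C)$-balanced} if $c\le p_k\le1-c$ and $P(\Pi_k)\ge C$
for every $k$.
\end{definition}

Let $0<\eps\le2$. A \emph{tester} must accept if $P=Q$ and reject if
$\normone{P-Q}>\eps$, in each case with probability at least $2/3$. An identity
tester has samples from $P$ and the table $q$. A closeness tester has samples
from both nets. We write $\unif$ for the uniform distribution.

\section{Our Results and Techniques}

\subsection{Main Results}

The theorem of~\cite{CDKS20} assumes $c=\tilde\Omega(1/\sqrt n)$ and
$C=\tilde\Omega(d\eps^2/\sqrt n)$. Its proof makes these conditions precise as
$c=\Omega(\log n/\sqrt n)$ and $C=\Omega((d+\log n)/m)$, where
$m=\Theta(\sqrt s/\eps^2)$. We keep only the second condition.

\begin{theorem}[Identity and Closeness Testing]\label{thm:main}
Suppose that one of $P,Q$ is $(c,C)$-balanced, where $c\ge0$ and
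$C=\Omega(\eps^2\ln(2s)/\sqrt s)$. Put
\[
  \lambda:=\max(cC,\,1/s),\qquad \rho:=\frac{\eps}{s^{1/4}\sqrt\lambda}.
\]
\begin{enumerate}
\item[(i)] Identity can be tested in polynomial time with
  $O(\sqrt s/\eps^2)=O(2^{d/2}\sqrt n/\eps^2)$ samples.
\item[(ii)] Closeness can be tested in polynomial time with
  $O((1+\rho)\sqrt s/\eps^2)$ samples.
\item[(iii)] For all $d<n/2$ and $\eps\le1/7$, there is a structure on which
  testing identity to $\unif$ requires $\Omega(\sqrt s/\eps^2)$ samples.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) contain the corresponding claims of~\cite{CDKS20}. Part (ii)
gives their closeness bound when $\rho=O(1)$, that is, when
$cC=\Omega(\eps^2/\sqrt s)$ or $\eps=O(s^{-1/4})$. With $d=0$, $c=0$ and $C=1$, it
also gives their bound $O(\sqrt n/\eps^2+n^{3/4}/\eps)$ for arbitrary product
distributions. The next theorem shows that the factor $\rho$ cannot be removed.

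\begin{theorem}[Lower Bound for Closeness Testing]\label{thm:sharp}
There is an absolute constant $\rho_0$ with the following property. Let
$1\le d<n/2$, $\eps\le10^{-3}$, $C\ge\eps^2\ln(2s)/\sqrt s$ and
$c\le2^{d-1}C\le1/2$. If $\rho\ge\rho_0$, there is a structure on which closeness
testing requires $\Omega(\rho\sqrt s/\eps^2)$ samples, even if both nets are
$(c,C)$-balanced.
\end{theorem}

For example, take $d=1$, $\eps=10^{-3}$ and $c=C=n^{-1/3}$. The hypotheses
of~\cite{CDKS20} hold with polynomial room to spare, yet $\Omega(n^{7/12})$ samples
are needed. The faulty step there is the lower bound on the expectation of the
closeness statistic, which contains a factor $\min(1,mc)$. A configuration may be
seen only about $mC$ times in $m$ samples, so this factor should be of order
$\min(1,mcC)$.

Together with part (iii), Theorem~\ref{thm:sharp} shows that part (ii) is optimal
throughout its range of $d,\eps,c,C$. For $d=1$ the condition $c\le2^{d-1}C$ costs
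nothing, since every configuration of a balanced net then has probability at
least $c$. For $d\ge2$ and $c>2^{d-1}C$ we do not claim that $\rho$ is the best
factor.

\subsection{Organization}

Sections~\ref{sec:prelim} and~\ref{sec:main} contain the entire proof of
Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp},
and serves only to justify the correction.

\section{Preliminaries}\label{sec:prelim}

We use the following textbook facts, where $\KL$ is the Kullback--Leibler
divergence in nats and $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. We have
$\normone{P-Q}^2\le2\KL(P\|Q)$ (Pinsker), and both $\normone{P-Q}^2$ and
$\KL(P\|Q)$ are at most $\chi^2(P\|Q)$. The divergence $\KL$ obeys the chain rule,
and $1+\chi^2$ is multiplicative over products. A sum of independent indicators
with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most
$2e^{-\mu/8}$ (Chernoff). We set $0/0=0$ and $x_+=\max(x,0)$.

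\paragraph{Distance between Bayes Nets}
Put $\pi_k=P(\Pi_k)+Q(\Pi_k)$. The following bound is symmetric in $P$ and $Q$,
so we will never have to compare $P(\Pi_k)$ with $Q(\Pi_k)$.

\begin{lemma}\label{lem:distance}
For every set $H$ of configurations,
\[
 \normone{P-Q}\le
 \Bigg(2\sum_{k\in H}\pi_k\sum_{b\in\{0,1\}}
   \frac{(p_{k,b}-q_{k,b})^2}{p_{k,b}+q_{k,b}}\Bigg)^{1/2}
 +\sum_{k\notin H}\pi_k|p_k-q_k| .
\]
\end{lemma}

\begin{proof}
Let $R$ be the net with table $r=(p+q)/2$. Let $P^A$ be the net that uses $r_k$
for $k\in A$ and $p_k$ otherwise. On the support of $P$ we have
$R/P=(P^H/P)\prod_{k\notin H}(P^{\{k\}}/P)$. Since
$\normone{P-R}=2\E_P(1-R/P)_+$, and $(1-\prod x_i)_+\le\sum(1-x_i)_+$ for
nonnegative $x_i$,
\[
 \normone{P-R}\le\normone{P-P^H}+\sum_{k\notin H}\normone{P-P^{\{k\}}}
 =\normone{P-P^H}+\sum_{k\notin H}P(\Pi_k)|p_k-q_k| .
\]
Pinsker's inequality, the chain rule and $\KL\le\chi^2$ give
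\[
 \normone{P-P^H}^2\le2\sum_{k\in H}P(\Pi_k)\KL(\Bern(p_k)\|\Bern(r_k))
 \le\sum_{k\in H}P(\Pi_k)\sum_b\frac{(p_{k,b}-q_{k,b})^2}{p_{k,b}+q_{k,b}} .
\]
Add the same bound for $\normone{Q-R}$, and use
$\sqrt x+\sqrt y\le\sqrt{2(x+y)}$.
\end{proof}

\paragraph{Binomial Distributions}
Differentiating the binomial probabilities shows that, for every function $g$ and
every $N\ge1$,
\begin{equation}\label{eq:derivative}
 \frac{d}{dp}\,\E\,g(\Bin(N,p))=N\,\E[g(B+1)-g(B)],\qquad B\sim\Bin(N-1,p).
\end{equation}
We apply this once for the upper bound and once for the lower bounds.

\begin{lemma}\label{lem:sqrt}
Let $U\sim\Bin(N,p)$ and $V\sim\Bin(N,q)$ have means $u$ and $v$. Then
\[
 \Var\sqrt U\le1,\qquad
 \big(\E\sqrt U-\E\sqrt V\big)^2\ge\frac{(u-v)^2}{6\max(1,u+v)} .
\]
\end{lemma}

\begin{proof}
First, $\Var\sqrt U\le\E(\sqrt U-\sqrt u)^2\le\E(U-u)^2/u\le1$. Next,
by~\eqref{eq:derivative} and Jensen's inequality,
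\[
 \frac{d}{dp}\,\E\sqrt U\ge\E\frac{N}{2\sqrt{B+1}}\ge\frac{N}{2\sqrt{Np+1}}
 =\frac{d}{dp}\sqrt{Np+1}.
\]
Hence $(\E\sqrt U-\E\sqrt V)^2\ge(\sqrt{u+1}-\sqrt{v+1})^2\ge(u-v)^2/(2(u+v)+4)$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $t\ge1$ be an integer, $0\le\beta<\alpha\le1$, and $x=t(\alpha-\beta)$. Then
\[
 \normone{\Bern(\alpha)^{\otimes t}-\Bern(\beta)^{\otimes t}}
 \ge\frac32\cdot\frac{x}{x+4\sqrt{t\alpha}+1}.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of integers within $2\sqrt{t\alpha}$ of the interval
$[(t-1)\beta,(t-1)\alpha]$, so that $|I|\le x+4\sqrt{t\alpha}+1$. Let $g(y)$ count
the elements of $I$ smaller than $y$. For $p\in[\beta,\alpha]$, Chebyshev's
inequality gives $\Pr[\Bin(t-1,p)\in I]\ge3/4$. So, by~\eqref{eq:derivative},
$\E g(\Bin(t,\alpha))-\E g(\Bin(t,\beta))\ge3x/4$. As $0\le g\le|I|$, this
difference is at most $|I|/2$ times the distance.
\end{proof}

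\section{Testing Identity and Closeness of Fixed Structure Bayes Nets}
\label{sec:main}

\subsection{Testing Algorithm}\label{sec:upper}

Here we prove parts (i) and (ii) of Theorem~\ref{thm:main}. Let $K$ be a large
constant. Set $m=\lceil K\sqrt s/\eps^2\rceil$ for identity and
$m=\lceil K(1+\rho)\sqrt s/\eps^2\rceil$ for closeness. One of the nets is
balanced, so for $K$ large enough
\begin{equation}\label{eq:enough}
 m\pi_k\ge mC\ge100\ln(2s)\qquad\text{for every }k.
\end{equation}
The tester is given in Figure~\ref{fig:tester}. It uses $17m$ samples from each
net and $O((d+1)nm+s)$ arithmetic operations, counting square roots. For
identity, it generates the samples from $Q$ itself.

\begin{figure}[ht]
\begin{framed}
\begin{enumerate}
\item Draw $m$ samples from each of $P$ and $Q$. Let $N_k$ be the number of these
  $2m$ samples in $\Pi_k$.
\item Draw $16m$ new samples from each. For every $k=(i,a)$, list in order the
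  values of $X_i$ in the new samples from $P$ that lie in $\Pi_k$. Do the same
  for $Q$. If one of these lists has fewer than $2N_k$ entries, \textsf{reject}.
\item For every $j=(k,b)$ with $b\in\{0,1\}$, let $U_j$ and $U_j'$ count the $b$'s
  among the first $N_k$ and the next $N_k$ entries of the list for $P$. Define
  $V_j$ and $V_j'$ from the list for $Q$.
\item With $\eta=1/\sqrt s$, put
  \[
   f_j(x)=\frac{x}{\sqrt{N_kq_j+\eta}}\ \text{ for identity},\qquad
   f_j(x)=\sqrt x\ \text{ for closeness}.
  \]
\item Let $D_j=f_j(U_j)-f_j(V_j)$, $D_j'=f_j(U_j')-f_j(V_j')$, and
  $W=\sum_jD_jD_j'$. If $W>20\sqrt s$, \textsf{reject}. Otherwise,
  \textsf{accept}.
\end{enumerate}
\end{framed}
\caption{The tester for identity and closeness.}\label{fig:tester}
\end{figure}

\paragraph{Reduction to Independent Counts}
By~\eqref{eq:enough} and the Chernoff bound, with probability at least $0.99$,
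\begin{equation}\label{eq:pilot}
 m\pi_k/2\le N_k\le2m\pi_k\qquad\text{for every }k.
\end{equation}
From now on we fix an outcome of Step~1 that satisfies~\eqref{eq:pilot}.

Give each configuration $k$ an infinite stack of $\Bern(p_k)$ bits, all
independent. Generate the samples of Step~2 one at a time, in topological order,
taking each $X_i$ from the top of the stack selected by its parents. Every bit is
selected before it is looked at, so this yields independent samples from $P$. Do
the same for $Q$ with separate stacks.

Each list is a prefix of its stack. We may therefore define $W$ from the first
$2N_k$ bits of the stacks, \emph{whether or not} Step~2 rejects. The tester
accepts exactly when no list is short and $W\le20\sqrt s$. For each $j=(k,b)$,
the variables $U_j,U_j',V_j,V_j'$ are now independent binomials, the first two
with mean $u_j=N_kp_j$ and the last two with mean $v_j=N_kq_j$. Variables
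belonging to different configurations are independent. Hence, with
$\mu_j=\E D_j$,
\[
 M:=\E W=\sum_j\mu_j^2 .
\]

\paragraph{Expectation and Variance Analysis}

\begin{lemma}\label{lem:mean}
If $P=Q$, then $M=0$. If $\normone{P-Q}>\eps$, then $M\ge K\sqrt s/100$.
\end{lemma}

\begin{proof}
If $P=Q$, every configuration has positive probability, so $p=q$ and every
$\mu_j$ is zero. Suppose $\normone{P-Q}>\eps$, and put
$\Delta_j=(u_j-v_j)^2/(u_j+v_j)$. Lemma~\ref{lem:distance} and~\eqref{eq:pilot}
give, for every $H$,
\begin{equation}\label{eq:signal}
 \eps<\Big(\frac4m\sum_{k\in H}\sum_b\Delta_{k,b}\Big)^{1/2}
 +\frac2m\sum_{k\notin H}N_k|p_k-q_k| .
\end{equation}
Taking all configurations in $H$, we get $\sum_j\Delta_j>m\eps^2/4$.

\emph{Identity.} Since $\Delta_j\le u_j+v_j$,
\[
 \mu_j^2=\frac{(u_j-v_j)^2}{v_j+\eta}
 \ge\Delta_j\,\frac{u_j+v_j}{u_j+v_j+\eta}\ge\Delta_j-\eta .
\]
There are at most $2s$ indices $j$, so $M\ge m\eps^2/4-2\sqrt s\ge(K/4-2)\sqrt s$.

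\emph{Closeness.} We claim that
\begin{equation}\label{eq:closeness}
 \eps^2\le\frac{48M}{m}\Big(1+\frac1{m\lambda}\Big).
\end{equation}
This suffices, as it gives $M\ge\min(m\eps^2,m^2\lambda\eps^2)/96\ge K\sqrt s/96$.

If $\lambda=cC$, then $u_j+v_j\ge N_kc\ge m\lambda/2$ for all $j$.
Lemma~\ref{lem:sqrt} gives $\Delta_j\le6\mu_j^2(1+2/(m\lambda))$, and summing over
$j$ proves~\eqref{eq:closeness}. If $\lambda=1/s$, let $H$ be the set of $k$ with
$u_{k,b}+v_{k,b}\ge1$ for both $b$. By Lemma~\ref{lem:sqrt},
$\Delta_{k,b}\le6\mu_{k,b}^2$ for $k\in H$, while each $k\notin H$ has a $b$ with
$N_k|p_k-q_k|\le\sqrt6\,|\mu_{k,b}|$. So~\eqref{eq:signal} and Cauchy--Schwarz give
$\eps<\sqrt{24M/m}+\sqrt{24sM}/m$, which implies~\eqref{eq:closeness}.
\end{proof}

\begin{lemma}\label{lem:variance}
$\Var W\le2T+4M\sqrt T$, where $T=16s+2\sqrt s\,M$.
\end{lemma}

\begin{proof}
Let $\sigma_j^2=\Var D_j$. For closeness, $\sigma_j^2\le2$ by
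Lemma~\ref{lem:sqrt}. For identity,
\[
 \sigma_j^2\le\frac{u_j+v_j}{v_j+\eta}\le2+\frac{|u_j-v_j|}{v_j+\eta}
 \le2+s^{1/4}|\mu_j| .
\]
In both cases $\sum_j\sigma_j^4\le\sum_j(8+2\sqrt s\,\mu_j^2)\le T$, and in
particular every $\sigma_j^2\le\sqrt T$. The terms of $W$ form independent pairs,
one per configuration. Thus
\[
 \Var W\le2\sum_j\Var(D_jD_j')=2\sum_j(\sigma_j^4+2\sigma_j^2\mu_j^2)
 \le2T+4M\sqrt T. \qedhere
\]
\end{proof}

\paragraph{Completeness}
Let $P=Q$. The length of each list for $k$ is binomial with mean $8m\pi_k$.
By~\eqref{eq:enough} and the Chernoff bound, with probability at least $0.99$ all
lists have length at least $4m\pi_k\ge2N_k$. Also $\E W=0$ and $\Var W\le32s$, so
$\Pr[W>20\sqrt s]\le0.08$ by Chebyshev's inequality. Including the failure
of~\eqref{eq:pilot}, the tester rejects with probability at most $0.1$.

\paragraph{Soundness}
Let $\normone{P-Q}>\eps$. For large $K$, Lemma~\ref{lem:mean} gives
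$M\ge40\sqrt s$ and $T/M^2=O(1/K)$. By Chebyshev's inequality and
Lemma~\ref{lem:variance},
\[
 \Pr[W\le20\sqrt s]\le\frac{4\Var W}{M^2}=O(K^{-1/2}).
\]
Including the failure of~\eqref{eq:pilot}, the tester accepts with probability
less than $1/3$. This proves parts (i) and (ii). \qed

\subsection{Sample Complexity Lower Bound}

Here we prove part (iii). Let $t=n-d>n/2$ and $\delta=7\eps/\sqrt t$, so that
$t\delta^2\le1$. The first $d$ nodes are fair bits forming a pointer $a$. They are
the parents of the other $t$ nodes, whose values we write as $y\in\{\pm1\}^t$. For
an array $z=(z_{a,i})$ of $2^dt$ signs, define
\[
 P_z(a,y)=2^{-n}\prod_{i=1}^t(1+\delta z_{a,i}y_i).
\]

\paragraph{Distance}
Condition on $a$ and flip coordinates according to the signs. Lemma~\ref{lem:far}
with $\alpha=1/2$ and $\beta=(1-\delta)/2$ then gives
$\normone{P_z-\unif}\ge\frac32\cdot\frac{3.5\eps}{3.5\eps+4}>\eps$.

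\paragraph{Indistinguishability}
Let $F(z)=2^{-d}\sum_a\prod_i(1+\delta^2z_{a,i})$. Summing over $y$ shows that
$\sum_xP_z(x)P_{z'}(x)/\unif(x)=F(zz')$, where $zz'$ is the entrywise product. If
$z$ and $z'$ are independent and uniform, then $zz'$ is uniform. Since $F\ge0$, for
every $m$,
\[
 1+\chi^2\big(\E_zP_z^{\otimes m}\,\big\|\,\unif^{\otimes m}\big)
 =\E_zF(z)^m\le\E_ze^{m(F(z)-1)} .
\]
On the cube $[-1,1]^{2^dt}$, the function $F$ is affine in each variable, with
slope at most $L=e\,2^{-d}\delta^2$ in absolute value. Averaging $e^{mF}$ over one
sign is therefore the same as setting that sign to $0$ and multiplying by a factor
of at most $\cosh(mL)\le e^{m^2L^2/2}$. Do this for each sign in turn. As
$F(0)=1$,
\[
 \E_ze^{m(F(z)-1)}\le\exp(2^dt\,m^2L^2/2)=\exp\big(O(m^2\eps^4/s)\big).
\]
A tester with $m$ samples forces
$\normone{\E_zP_z^{\otimes m}-\unif^{\otimes m}}\ge2/3$, so the $\chi^2$-divergence
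is at least $4/9$. Hence $m=\Omega(\sqrt s/\eps^2)$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\section{Sample Complexity Lower Bound for Closeness Testing}\label{sec:sharp}

In this section we prove Theorem~\ref{thm:sharp}. A balanced net can contain many
outcomes of probability about $cC$, which are too rare to be seen reliably. We put
the difference between $P$ and $Q$ on such outcomes, and hide them among outcomes
that are seen about once.

\paragraph{Parameters}
Let $\kappa>0$ be a small absolute constant, and let $\rho_0$ be large in terms of
$\kappa$. We rule out a tester that takes $m=\lfloor\kappa\rho\sqrt s/\eps^2\rfloor$
samples from each net. The hypotheses, together with
$\rho^2=\eps^2/(\lambda\sqrt s)$ and $s\lambda\ge1$, give
\begin{equation}\label{eq:regime}
 mC\ge(\kappa\rho/2)\ln(2s),\qquad m\lambda\le\kappa/\rho,\qquad sC\ge\rho^2 .
\end{equation}
Put
\[
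 N=\lceil2mC\rceil\le3mC,\qquad \theta=\frac1N,\qquad \beta=\frac\lambda C,\qquad
 \alpha=\beta\Big(1+\frac{1000\eps}{\sqrt{s\lambda}}\Big).
\]
By~\eqref{eq:regime} and the choice of $m$,
\begin{equation}\label{eq:parameters}
 c\le\beta<\alpha\le2\beta\le\theta\le1/2,\qquad
 N(\alpha-\beta)\le3000\,m\eps\sqrt{\lambda/s}\le3000\,\kappa s^{-1/4}.
\end{equation}

\paragraph{The Instances}
The structure has $d-1$ fair roots forming a pointer, and
$r=\lfloor(n-d+1)/2\rfloor\ge n/4$ pairs of nodes $(Y_i,Z_i)$. A leftover node, if
any, is isolated and fair. Each $Y_i$ is a root with law $\Bern(2^{d-1}C)$. The
parents of $Z_i$ are $Y_i$ and the pointer, and $Z_i$ is fair when $Y_i=0$.

Call the configurations of $Z_i$ with $Y_i=1$ \emph{active}. Each has probability
$C$. Independently for each active $k$, set $(p_k,q_k)=(\theta,\theta)$ with
probability $1/2$. Otherwise choose $(p_k,q_k)$ uniformly from
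\[
 \{(\alpha,\alpha),(\beta,\beta)\}\ \text{ in the \textsf{yes} case},\qquad
 \{(\alpha,\beta),(\beta,\alpha)\}\ \text{ in the \textsf{no} case}.
\]
All these nets are $(c,C)$-balanced, by~\eqref{eq:parameters} and
$c\le2^{d-1}C\le1/2$. In the \textsf{yes} case, $P=Q$.

\begin{lemma}\label{lem:no-far}
In the \textsf{no} case, $\normone{P-Q}>\eps$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Draw the tables and the values of the roots. Let $J$ count the nodes $Z_i$ whose
configuration is active with $(p_k,q_k)=(\alpha,\beta)$. Then
$J\sim\Bin(r,2^{d-1}C/4)$ and $\E J\ge sC/32$. Let $t=\lceil sC/64\rceil\le sC$.
Chebyshev's inequality and~\eqref{eq:regime} give $\Pr[J<t]\le4/\E J\le1/20$. By
Markov's inequality, with probability at least $9/10$ over the tables, the event
$J\ge t$ has probability at least $1/2$ over the roots.

Fix values of the roots with $J\ge t$. We have
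$t(\alpha-\beta)\ge15\eps\sqrt{s\lambda}$ and
$4\sqrt{t\alpha}+1\le7\sqrt{s\lambda}$. By Lemma~\ref{lem:far}, the conditional
laws under $P$ and $Q$ are at distance at least
$\frac32\cdot\frac{15\eps}{15\eps+7}>2\eps$. The roots have the same law in both
nets, so $\normone{P-Q}$ is the average of the conditional distances.
\end{proof}

\begin{lemma}\label{lem:close}
The samples in the two cases can be coupled to agree with probability at least
$9/10$.
\end{lemma}

\begin{proof}
Generate the samples from stacks, as in Section~\ref{sec:upper}. Let $A$, $B$ and
$G$ be the laws of $N$ independent bits with mean $\alpha$, $\beta$ and $\theta$,
respectively. For an active configuration, the first $N$ bits of its two stacks
have laws satisfying
\[
 \nu_{\textsf{yes}}=\tfrac12G\otimes G+\tfrac14(A\otimes A+B\otimes B),\qquad
 \nu_{\textsf{yes}}-\nu_{\textsf{no}}=\tfrac14(A-B)\otimes(A-B).
\]
Consider a string $w$ with $\ell$ ones. On $[0,\theta]$, the derivative of
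$x^\ell(1-x)^{N-\ell}$ is at most $N(\ell+1)\theta^\ell$ in absolute value, and
$G(w)\ge\theta^\ell/4$. Thus $|A(w)-B(w)|\le4N(\alpha-\beta)(\ell+1)G(w)$. Since
$\E_G(\ell+1)^2\le5$,
\[
 \chi^2(\nu_{\textsf{no}}\|\nu_{\textsf{yes}})
 \le\frac18\Big(\sum_w\frac{(A(w)-B(w))^2}{G(w)}\Big)^2
 \le800\,N^4(\alpha-\beta)^4=O(\kappa^4/s),
\]
by~\eqref{eq:parameters}. There are at most $s$ active configurations, and they are
independent. For small $\kappa$, the joint $\chi^2$-divergence is therefore at most
$1/100$. So the first $N$ bits of all active stacks can be coupled to agree with
probability at least $19/20$.

Use the same bits in both cases for all other stacks. The samples then agree,
unless some active stack is read more than $N\ge2mC$ times. Each is read
$\Bin(m,C)$ times, so by~\eqref{eq:regime} this has probability at most
$4se^{-mC/8}\le1/20$.
\end{proof}

A tester accepts with probability at least $2/3$ in the \textsf{yes} case. By
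Lemma~\ref{lem:no-far}, it accepts with probability at most $1/3+1/10$ in the
\textsf{no} case. The gap exceeds $1/10$, which contradicts
Lemma~\ref{lem:close}. This proves Theorem~\ref{thm:sharp}. \qed

\end{document}
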